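# A Sharp Law for the Block-Diagonal Hessian Structure of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Within a layer of a neural network, the Hessian blocks of single neurons tend to be larger than the blocks that couple two neurons. Dong, Zhang, Yao and Sun proved this at random initialization for one hidden layer and Gaussian data, in an iterated limit. They left deep networks as a conjecture.

We determine the ratio of the mean squared Frobenius norms of these two kinds of blocks in every hidden layer of a deep ReLU network. The result is non-asymptotic. It holds for arbitrary bounded data, under mean-square and cross-entropy loss, and for depth up to a small constant times the width. To leading order, the ratio in layer $l$ is $\sum_{k>l}A_k/m_k$. Here $m_k$ is the width of layer $k$, and the last width is the number of classes. The coefficient $A_k$ is explicit, and is comparable to an average of $\big(\frac{1+l\theta}{1+k\theta}\big)^6$ over the angles $\theta$ between inputs. At fixed depth, the narrowest later layer therefore sets the ratio. At large depth, the block structure can arise with only two classes.

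## 1 Introduction

Collobert (2004) observed that the Hessian of a neural network looks nearly block-diagonal when the weights are grouped by neuron. The same pattern now motivates optimizers such as Adam-mini (Zhang et al., 2024).

Dong et al. (2025) quantified the pattern through the ratio of the expected squared Frobenius norms of an off-diagonal block and a diagonal block. They take Gaussian data and one hidden layer of fixed width. They send the input dimension $d$ and the sample size $N$ to infinity proportionally, and then let the number of classes $C$ grow. The ratio decays as $1/C$ in the hidden layer and, under cross-entropy loss, as $1/C^2$ in the output layer. Deeper networks, finite sizes and other data distributions were left open. We address all three.

> *Which widths control the block structure of a given layer in a deep network, and by how much?*

Our contributions are the following.

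- **A sharp law (Theorem 3, the main result).** We compute the ratio in every hidden layer, including its leading constant. The constants in the error terms do not depend on $d$, $N$ or the depth.
- **The fan-out conjecture (Corollary 1).** At fixed depth, the ratio is comparable to the reciprocal of the smallest later width. A large fan-out is necessary for a small ratio, but it is not sufficient.
- **Depth can replace classes (Corollary 2).** With $L$ hidden layers and many well-separated samples of comparable norm, the term $1/C$ is multiplied by about $(l/L)^6$ in a layer $l\ge2$.
- **Arbitrary lower layers (Theorems 1 and 2).** An upper bound holds when the layer under study and all earlier layers have arbitrary widths and weights. For linear models and the last two layers we give finite-size formulas, which contain the rates of Dong et al.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Unless stated otherwise, constants $K$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the norm bound $\tau$ and the exponent $r$ introduced below. They may change from line to line.

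## 2 Related works

**Hessian structure analysis.** The closest work is Dong et al. (2025). Zhang (2026) reports the neuron-wise pattern numerically in deeper networks and relates it to products of large matrices. The rigorous analysis there concerns one hidden layer. Deng et al. (2026) prove diagonal dominance of a different matrix, the expected outer product of the gradient, in models that include deep linear and two-layer ReLU networks.

**Hessian spectrum analysis.** Liao and Mahoney (2021) and Ben Arous et al. (2025) obtain limiting spectra of Hessians, or their blocks, for shallow models in the proportional regime. We work directly with Frobenius norms, which is why we need no model for the data.

**Deep random networks.** Hanin and Nica (2020) showed that the sum of reciprocal widths governs the fluctuations of the Jacobian at one input. Our Lemma 2 is an elementary estimate of this type. We also use the arc-cosine kernel of Cho and Saul (2009) and the positivity of its Taylor coefficients (Daniely et al., 2016). The $1/k$ decay of angles with depth is known at infinite width (Hayou et al., 2019), and Jakub and Nica (2024) study it at finite width. Balduzzi et al. (2017) emphasized that gradients at different inputs decorrelate with depth.

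## 3 Existing Wisdom

Dong et al. (2025, Appendix A) conjecture that fan-out dimensions are the main cause of the block structure in deep models. Each neuron of layer $l$ feeds $m_{l+1}$ neurons, so the natural extension of their theorem would be a ratio of order $1/m_{l+1}$.

Earlier, Amari et al. (2019) considered the Fisher matrix of a deep network whose widths are all of order $m$. Under a mean-field approximation, they found that entries coupling different units are $O_p(m^{-1/2})$. Their "domino lemma" passes an approximate identity matrix from layer to layer, and the same idea underlies our Theorem 2. Their estimate does not give a lower bound, a leading constant, or the dependence on depth and data. These are supplied by Theorem 3.

## 4 Preliminaries and Intuitive Understanding

**Our settings.** The network has $L$ hidden layers, with $m_0=d$ and $m_{L+1}=C\ge2$:
$$h_0(x)=x,\qquad h_k(x)=\sigma(W_kh_{k-1}(x))\in\mathbb R^{m_k},\qquad f(x)=Vh_L(x).$$
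Here $\sigma(z)=\max(z,0)$, and we set $W_{L+1}=V$. Given inputs $x_1,\dots,x_N$ and one-hot labels $\mathcal Y_n$, the mean-square (MSE) loss is the average of $|f(x_n)-\mathcal Y_n|^2/(2C)$. The cross-entropy (CE) loss is the average of $-\langle\mathcal Y_n,\log\operatorname{softmax}f(x_n)\rangle$. The Hessian of one term in the logits $z$ is
$$\Lambda(z)=I/C\quad\text{(MSE)},\qquad \Lambda(z)=\operatorname{diag}(p)-pp^\top,\quad p=\operatorname{softmax}(z)\quad\text{(CE)}.$$

Let $H^{(l)}_{ij}$ be the Hessian block for rows $i$ and $j$ of $W_l$. For a given hidden layer $l$, put
$$R_l=\frac{\mathbf E\|H^{(l)}_{12}\|_{\rm F}^2}{\mathbf E\|H^{(l)}_{11}\|_{\rm F}^2},\qquad \alpha=\sum_{k=1}^{l}\frac1{m_k},\qquad \beta=\sum_{k=l+1}^{L}\frac1{m_k}+\frac1C.\tag{1}$$

**The Hessian blocks.** Feed a vector $h\in\mathbb R^{m_k}$ into layer $k+1$. Let $D_j$ be the diagonal $0$–$1$ matrix that marks the active neurons of layer $j$. Define
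$$Q(y)=V^\top\Lambda(Vy)V,\qquad M_k(h)=J^\top Q(Jh)J,\qquad J=D_LW_L\cdots D_{k+1}W_{k+1}.\tag{2}$$
In particular, $M_L=Q$. At a Gaussian initialization the outputs are almost surely locally linear in each $W_l$. Hence, for $l\le L$ and with $y_n=h_L(x_n)$,
$$\begin{aligned}H^{(l)}_{ij}&=\frac1N\sum_n\mathbf 1\big(h_l(x_n)_i>0,\ h_l(x_n)_j>0\big)\,M_l(h_l(x_n))_{ij}\,h_{l-1}(x_n)h_{l-1}(x_n)^\top,\\ H^{(L+1)}_{ij}&=\frac1N\sum_n\Lambda(Vy_n)_{ij}\,y_ny_n^\top.\end{aligned}\tag{3}$$
If fixed weights lie on a kink, we take (3) as the definition.

For a pair of samples $(n,n')$, let $\mathcal A$ be the set of neurons of layer $l$ that are active on both. Write
$$G=\langle h_{l-1}(x_n),h_{l-1}(x_{n'})\rangle^2,\qquad M=M_l(h_l(x_n)),\qquad M'=M_l(h_l(x_{n'})).$$
Suppressing the dependence on the pair, we have
$$\|H^{(l)}_{ij}\|_{\rm F}^2=\frac1{N^2}\sum_{n,n'}G\,\mathbf 1(i,j\in\mathcal A)\,M_{ij}M'_{ij}.\tag{4}$$
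Each term involves only two samples, and the weights $G$ are nonnegative.

> **Intuitive understanding.** The entry $M_{ij}$ is a sum over pairs of paths that start at neurons $i$ and $j$. Paths that first meet in layer $k$ contribute about $1/m_k$ to its variance. They contribute to $\mathbf E[M_{ij}M'_{ij}]$ only if both stay active on both samples until they meet. For well-separated samples, this costs a factor of about $(l/k)^3$ for each path. This picture is not used in the proofs.

## 5 Main Results

**Assumption 1.** The inputs are deterministic and nonzero, and $|x_n|^2\le\tau$.

**Assumption 2.** All weights are independent. The entries of $W_k$ are $\mathcal N(0,2/m_k)$ for $k\le L$, and those of $V$ are $\mathcal N(0,1)$.

Assumption 2 covers every choice of layerwise Gaussian variances. By homogeneity, changing the variances amounts to rescaling all inputs and multiplying each layer's Hessian by a constant. For example, LeCun initialization corresponds to replacing $x$ by $x/\sqrt{2^Ld}$. In our normalization each logit has variance $|x|^2$, so Assumption 1 bounds the logit variance. Under MSE loss the ratios do not depend on the scale of the data, so we may take $\tau=1$.

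The first theorem treats the top of the network under CE loss. Under MSE loss the output layer is exactly block-diagonal.

**Theorem 1 (Linear models and the last two layers).** *Use CE loss. Fix $L\ge0$, any inputs and any $W_1,\dots,W_L$, and let $V$ be standard Gaussian. For $i\ne j$,*
$$\begin{aligned}C^2\,\mathbf E\|H^{(L+1)}_{ii}\|_{\rm F}^2&=\frac1{N^2}\sum_{n,n'}\langle y_n,y_{n'}\rangle^2\,\Gamma_1(y_n,y_{n'}),\\ C^4\,\mathbf E\|H^{(L+1)}_{ij}\|_{\rm F}^2&=\frac1{N^2}\sum_{n,n'}\langle y_n,y_{n'}\rangle^2\,\Gamma_2(y_n,y_{n'}),\\ C\,\mathbf E\|H^{(L)}_{ij}\|_{\rm F}^2&=\frac1{N^2}\sum_{n,n'}G\,\mathbf 1(i,j\in\mathcal A)\,\Gamma_3(y_n,y_{n'})\qquad(L\ge1),\end{aligned}$$
*where the kernels have the following properties.*

*(a) If $|y|^2,|y'|^2\le\tau$, then $\Gamma_1\asymp\Gamma_2\asymp1$. Up to errors $O(C^{-1/2})$,*
$$\Gamma_1=e^{\langle y,y'\rangle},\qquad\Gamma_2=e^{2\langle y,y'\rangle},\qquad\Gamma_3=e^{\langle y,y'\rangle}(1+y_iy_i')(1+y_jy_j').$$

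*(b) For all $y,y'$, with $F=e^{(|y|^2+|y'|^2)/2}$ and an absolute constant $K$,*
$$\Gamma_1\le KF,\qquad\Gamma_2\le KF^2,\qquad|\Gamma_3|\le K(1+|y|^2)(1+|y'|^2)F.$$

For bounded features, the output-layer ratio is thus of order $C^{-2}$ at every size and depth. For $L=0$ and Gaussian data with $d/N\to\gamma$, part (a) gives the constants $\gamma e+1$ and $\gamma e^2+1$ of Dong et al.

In their one-hidden-layer limit, the features are independent copies of $y=\sigma(z)/\sqrt m$ with $z\sim\mathcal N(0,I_m)$. The bounds in (b) justify dominated convergence for $m\ge3$. Together with Lemma 1 below for the diagonal hidden blocks, this recovers their CE rates.

One of their constants needs an extra term. The pairs $n\ne n'$ add
$$m^{-2}\,\mathbf E\big[\mathbf 1(y_1y_2y_1'y_2'>0)\,e^{\langle y,y'\rangle}(1+y_1y_1')(1+y_2y_2')\big]$$
to their value of $\lim Ch_{ij}$. The term is lost where their proof replaces $\mathbf E[(\mathbf E[\eta_C\mid V])^2]$ by $(\mathbf E\eta_C)^2$. The rate is unaffected.

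**Theorem 2 (Deep networks with arbitrary lower layers).** *Use either loss, and let $1\le l\le L$. Fix any inputs and any $W_1,\dots,W_l$ with $|h_l(x_n)|^2\le\tau$ for all $n$. Let the later layers follow Assumption 2, with $\sum_{k=l+1}^L1/m_k\le1$. Let $S_{ij}$ be the first expression in (3) with the factor $M_l(\cdot)_{ij}$ deleted. Then for all $i,j$,*
$$\mathbf E\|H^{(l)}_{ij}-\delta_{ij}S_{ii}\|_{\rm F}^2\le K\beta\|S_{ij}\|_{\rm F}^2.$$
*Moreover, $\mathbf E\|H^{(l)}_{ij}\|_{\rm F}^2\le K\beta\,\mathbf E\|H^{(l)}_{ii}\|_{\rm F}^2$ for $i\ne j$.*

To state the sharp law, define on $[-1,1]$
$$\rho(t)=1-\frac{\arccos t}{\pi},\qquad\kappa(t)=t\rho(t)+\frac{\sqrt{1-t^2}}\pi.\tag{5}$$
The *state* of two nonzero vectors is the triple $s=(t,a,a')$ of their cosine and their squared norms. For $y,y'$ with state $s$, put
$$T(s)=\mathbf E\operatorname{tr}[\Lambda(Vy)\Lambda(Vy')].$$
For a pair of inputs with angle $\theta$ and state $(t_0,a,a')$, set
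$$t_k=\kappa(t_{k-1}),\qquad\rho_k=\rho(t_{k-1})\quad(1\le k\le L),\qquad\rho_{L+1}=\tfrac C2\,T(t_L,a,a'),\qquad\omega=aa't_{l-1}^2.$$
Under MSE loss, $\rho_{L+1}=1/2$. Under CE loss, $CT=\Gamma_1+(C-1)\Gamma_2/C^2$. Theorem 1 then gives $\rho_{L+1}\asymp1$ and $\rho_{L+1}=\frac12e^{t_L\sqrt{aa'}}+O(C^{-1/2})$. Finally, define
$$A_k=\frac{\sum_{n,n'}\omega\,\rho_l^2\rho_{l+1}^2\cdots\rho_{k-1}^2\,\rho_k}{\sum_{n,n'}\omega\,\rho_l},\qquad l<k\le L+1.\tag{6}$$
These coefficients do not depend on the hidden widths.

**Theorem 3 (Deep networks: the sharp law).** *There is an absolute constant $b_0>0$ with the following property. Use either loss, let Assumptions 1 and 2 hold, and suppose that $\sum_{k=1}^L1/m_k\le b_0$. Then for every $1\le l\le L$ and every fixed $r\ge2$,*
$$R_l=\lambda_l\left[(1+O(\beta))\sum_{k=l+1}^L\frac{A_k}{m_k}+\frac{A_{L+1}}C+O(\alpha\beta+\alpha^r)\right],\tag{7}$$
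*where $\lambda_l\asymp1$ and $\lambda_l=1+O(\alpha+\beta)$. Under MSE loss the term $\alpha^r$ can be omitted. Furthermore, with probability weights $\pi_{nn'}$ proportional to $\omega\rho_l^2$,*
$$A_k\asymp\sum_{n,n'}\pi_{nn'}\left(\frac{1+l\theta_{nn'}}{1+k\theta_{nn'}}\right)^6.\tag{8}$$

As a check, take $L=l=1$, MSE loss and Gaussian data with $d/N\to\gamma$. Then $A_2\to\frac{1+4\gamma}{4(1+2\gamma)}$, which agrees with Theorem 2 of Dong et al.

**Corollary 1 (The narrowest later layer).** *In Theorem 3, suppose that $\sum_{k\le L}1/m_k\le L^{-6}/K$ for a sufficiently large $K$. Under CE loss, suppose also that $\alpha^{r-1}\le\beta$. Then for every dataset and every $C\ge2$,*
$$\frac{\beta}{KL^6}\le R_l\le K\beta.$$

At fixed depth, $R_l$ is therefore comparable to $1/\min(m_{l+1},\dots,m_L,C)$. This settles the fan-out conjecture at initialization, in the form given in Section 3. The order $1/m_{l+1}$ is correct exactly when no later layer is much narrower than layer $l+1$. For example, let one layer beyond $l+1$ have width $\sqrt m$, and let all other widths, including $C$, equal $m$. Then $R_l$ is of order $m^{-1/2}$.

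For the next result, put $\bar\omega=\langle x_n,x_{n'}\rangle^2$ if $l=1$, and $\bar\omega=|x_n|^2|x_{n'}|^2$ if $l\ge2$. Let
$$\varepsilon_l=\frac{\sum_n|x_n|^4}{\sum_{n,n'}\bar\omega}.$$

**Corollary 2 (Depth can replace classes).** *In Theorem 3, suppose that $\theta_{nn'}\ge\theta_*>0$ for $n\ne n'$, and let constants also depend on $\theta_*$. Let all hidden widths equal $m\ge KL$, and let $l\le L/2$. If $C\ge K$, then*
$$R_l\asymp\frac{l+\varepsilon_lL}m+\frac{(l/L)^6+\varepsilon_l}C.\tag{9}$$
*The upper bound holds for every $C\ge2$.*

Take inputs from $\mathcal N(0,I/d)$ with $d/N\to\gamma$. With probability tending to one, they are bounded and separated. Also $\varepsilon_1\to\gamma/(1+\gamma)$, and $N\varepsilon_l\to1$ for $l\ge2$, in probability. When $L\geq 4$ and $N\ge L^6$, (9) gives
$$R_1\asymp\frac Lm+\frac1C,\qquad R_2\asymp\frac1m+\frac1{CL^6}.$$
The first layer feels all later layers equally, while the second feels mainly the next few. In particular, $R_2\to0$ as the depth and width grow, even for binary classification.

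These statements compare individual blocks. The ratio of the total off-diagonal mass to the total diagonal mass is $(m_l-1)R_l$, which is not small in (9).

## 6 Proof Sketch and Technical Challenges

**Challenges.** By (4), we need $\mathbf E[M_{ij}M'_{ij}]$ for two inputs. Their activation patterns depend on the same weights that appear in the Jacobians. The angle between their activations also tends to zero with depth, and $\rho$ is not smooth at $t=1$. Finally, when $L$ is proportional to $m$, the answer can be of order $1/m$ while $\beta$ is of order one. An additive error $O(\beta^2)$ would then give no information.

**Our solutions.**

- **Step 1.** Squared lengths of tangent vectors are martingales in the depth. This shows that the entries of $M_k-I$ have size $O(\sqrt\beta)$.
- **Step 2.** Directions orthogonal to both activations see weights that are independent of both forward passes. This gives an exact recursion. A reflection symmetry shows that coordinate directions behave in the same way, up to an average error $O(\beta/m_k)$.
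- **Step 3.** The functions in the recursion are bounded and holomorphic in the cosine $t$. They are therefore smooth in $\log(1-t)$, uniformly in the depth.
- **Step 4.** Layer $k$ adds a positive term of order $1/m_k$ and an error $O(\beta/m_k)$. The same positive operator transports both, so the total error is a relative one.

## 7 Proofs of the main theorems

We use the following consequence of Burkholder's inequality (Burkholder, 1973). For $r\ge2$ and martingale differences $d_j$, in particular for independent centered variables,
$$\Big\|\sum_jd_j\Big\|_r^2\le K_r\sum_j\|d_j\|_r^2.\tag{10}$$
Since $\tau$ is arbitrary, Lemmas 1 and 3 may be applied with any fixed multiple of $\tau$.

### 7.1 Proof of Theorem 1

Let $g_1,\dots,g_C$ be the rows of $V$. For a vector $y$ and unit vectors $u,v$, put
$$\zeta_c=e^{\langle g_c,y\rangle-|y|^2/2},\qquad Z=\frac1C\sum_c\zeta_c,\qquad\mu_u=\frac1C\sum_c\zeta_c\langle g_c-y,u\rangle,$$
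$$\Sigma_{uv}=\frac1C\sum_c\zeta_c\big[\langle g_c-y,u\rangle\langle g_c-y,v\rangle-\langle u,v\rangle\big].$$
Then $p_c=\zeta_c/(CZ)$. Under CE loss, $Q(y)$ is the covariance of the rows under $p$, so
$$u^\top(Q(y)-I)v=\frac{\Sigma_{uv}}Z-\frac{\mu_u\mu_v}{Z^2}.\tag{11}$$

Weighting by $\zeta_c$ shifts the mean of $g_c$ to $y$. Thus $Z-1$, $\mu_u$ and $\Sigma_{uv}$ are averages of $C$ independent centered variables. If $|y|^2\le\tau$, their $L^r$ norms are $O(C^{-1/2})$ by (10). Also $\mathbf EZ^{-r}\le\mathbf E\zeta_1^{-r}\le K$ by convexity. Hölder's inequality now gives
$$\|Cp_c-\zeta_c\|_r\le KC^{-1/2},\qquad\|u^\top(Q(y)-I)v-\Sigma_{uv}\|_2\le K/C.\tag{12}$$
By concavity of the logarithm, $\mathbf E\log Z\le0$. Using also $1-p_c=\sum_{c'\ne c}p_{c'}$, we obtain
$$\mathbf E\log(Cp_c)\ge-|y|^2/2,\qquad\mathbf E\log(1-p_c)\ge-\log2-|y|^2/2.\tag{13}$$

**Lemma 1.** *For either loss, all unit $u,v$ and all $y$, we have $\|u^\top Q(y)v\|_4\le K(1+|y|^2)$ with $K$ absolute. If $|y|^2\le\tau$, then*
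$$\mathbf E\big(u^\top(Q-I)v\big)^2\le K/C,\qquad|\mathbf Eu^\top(Q-I)v|\le K/C,\qquad\mathbf Eu^\top Qu\ge1/K.$$

*Proof.* Under MSE loss, $Q=V^\top V/C$ has mean $I$, and the claims follow from (10).

Under CE loss, define $q\ge0$ by $q^8=\mathbf E\sum_cp_c\langle g_c,u\rangle^8$. Gaussian integration by parts and Hölder's inequality give
$$q^8=7\,\mathbf E\sum_cp_c\langle g_c,u\rangle^6+\langle u,y\rangle\,\mathbf E\sum_cp_c(1-p_c)\langle g_c,u\rangle^7\le7q^6+|y|q^7.$$
Hence $q^2\le14+|y|^2$. Jensen's inequality gives $\|u^\top Qu\|_4\le q^2$. The first claim follows because $Q$ is positive semidefinite.

The next two claims follow from (12). For the last, write
$$\mathbf Eu^\top Qu=\frac{C-1}{2C}\,\mathbf E\big[(Cp_1)(Cp_2)\langle g_1-g_2,u\rangle^2\big],$$
and apply $\mathbf EX\ge e^{\mathbf E\log X}$ together with (13). ∎

*Proof of Theorem 1.* Let primes refer to $y'$. By (3) and (4), the three identities hold with
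$$\Gamma_1=C^2\mathbf E[p_1(1-p_1)p_1'(1-p_1')],\qquad\Gamma_2=C^4\mathbf E[p_1p_2p_1'p_2'],\qquad\Gamma_3=C\,\mathbf E[Q_{ij}Q'_{ij}].$$

(a) We have $\mathbf E\zeta_1\zeta_1'=e^{\langle y,y'\rangle}$. Write $\Sigma_{ij}$ and $\mu_i$ when the unit vectors are coordinate vectors. For $i\ne j$ and a standard Gaussian vector $z$, a shift by $y+y'$ gives
$$C\,\mathbf E[\Sigma_{ij}\Sigma'_{ij}]=e^{\langle y,y'\rangle}\,\mathbf E[(z_i+y_i)(z_i+y_i')]\;\mathbf E[(z_j+y_j)(z_j+y_j')].$$
The expansions now follow from (12). The lower bounds on $\Gamma_1$ and $\Gamma_2$ follow from (13), as in Lemma 1.

(b) By Cauchy–Schwarz, it suffices to take $y=y'$. Put $\epsilon=e^{|y|^2}/C$. For $\lambda>0$ we have $\mathbf Ee^{-\lambda\zeta_1}\le1-\lambda+\lambda^2e^{|y|^2}/2$. Chernoff's bound with $\lambda=e^{-|y|^2}/2$ yields
$$\mathbf P(Z<1/2)\le e^{-1/(8\epsilon)}\le K\min(\epsilon,\epsilon^2).$$
Splitting according to this event, and using $\sum_c p_c^2\le1$, gives
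$$\mathbf E\sum_cp_c^2\le K\epsilon,\qquad\mathbf E\sum_{c\ne c'}p_c^2p_{c'}^2\le K\epsilon^2.$$
By exchangeability, these imply the bounds on $\Gamma_1$ and $\Gamma_2$.

For $\Gamma_3$, let $\nu_i=\mu_i/Z$. Since $Q_{ii}\ge0$, (11) gives $\nu_i^2\le1+\Sigma_{ii}/Z$. Considering $|\nu_i|\le1$ and $|\nu_i|>1$ separately, we get $\nu_i^2\le|\nu_i|+|\Sigma_{ii}|/Z$. On $\{Z\ge1/2\}$ it follows that
$$|Q_{ij}|\le2\big(|\Sigma_{ij}|+|\Sigma_{ii}|+|\Sigma_{jj}|+|\mu_i|+|\mu_j|\big).$$
A Gaussian shift by $2y$ bounds the second moment of each term by $K(1+|y|^2)^2\epsilon$. On $\{Z<1/2\}$, the same bound follows from Cauchy–Schwarz and the $L^4$ estimate in Lemma 1. ∎

### 7.2 Proof of Theorem 2

**Lemma 2.** *Feed $h\ne0$ into layer $k+1$. Let $J=D_{k'}W_{k'}\cdots D_{k+1}W_{k+1}$ with $k'\le L$, and suppose that $b=\sum_{j=k+1}^{k'}1/m_j\le1$. For unit $u,v$ and $r\ge2$,*
$$\mathbf E\langle Ju,Jv\rangle=\langle u,v\rangle,\qquad\|\langle Ju,Jv\rangle-\langle u,v\rangle\|_r\le K_r\sqrt b.$$
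*In particular, $\mathbf P(|Jh|^2>2|h|^2)\le K_rb^r$. The constants depend only on $r$.*

*Proof.* By polarization, we may take $u=v$. Let $u_j$ and $h_j$ be the images of $u$ and $h$ in layer $j$. Given the earlier layers, $|u_j|^2$ is an average of $m_j$ independent copies of
$$2\langle g,u_{j-1}\rangle^2\,\mathbf 1(\langle g,h_{j-1}\rangle>0),\qquad g\sim\mathcal N(0,I).$$
If $h_{j-1}\ne0$, the symmetry $g\mapsto-g$ shows that the mean is $|u_{j-1}|^2$. If $h_{j-1}=0$, then $D_{j-1}=0$ and $u_{j-1}=0$, so this remains true. Thus $|u_j|^2$ is a martingale.

Put $z_j=\||u_j|^2-1\|_r^2$. Apply (10) within each layer and then across the layers to get
$$z_j\le K_r\sum_{i=k+1}^j\frac{1+z_{i-1}}{m_i}.$$
The discrete Gronwall inequality gives $z_j\le e^{K_rb}-1$, which is $O(b)$. The tail bound follows from Markov's inequality in $L^{2r}$ with $u=h/|h|$. ∎

**Lemma 3.** *Suppose that $\sum_{j=l+1}^L1/m_j\le1$. Let $l\le k\le L$ and $h\ne0$, and let $u,v$ be unit vectors. Then $\|u^\top M_k(h)v\|_2\le K(1+|h|^2)$. If $|h|^2\le\tau$ and $\Delta=M_k(h)-I$, then*
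$$\mathbf E(u^\top\Delta v)^2\le K\beta,\qquad|\mathbf Eu^\top\Delta v|\le K\beta,\qquad\mathbf Eu^\top M_k(h)u\ge1/K.$$

*Proof.* Condition on the matrix $J$ in (2). By Lemma 1, the conditional $L^2$ norm of $u^\top M_kv$ is at most $K|Ju||Jv|(1+|Jh|^2)$. Lemma 2 and Hölder's inequality give the first claim.

Next, write
$$u^\top\Delta v=\big(\langle Ju,Jv\rangle-\langle u,v\rangle\big)+(Ju)^\top\big(Q(Jh)-I\big)Jv.$$
The first term is centered and has second moment $O(\beta)$. On $\{|Jh|^2\le2|h|^2\}$, the second term contributes $O(1/C)$ to both the mean and the second moment, by Lemma 1. The complementary event has probability $O(\beta^2)$. By the conditional bound above and Cauchy–Schwarz, it contributes $O(\beta)$.

Finally, Lemma 2 and the inequalities of Markov and Cauchy–Schwarz give an absolute constant $q$ such that
$$\mathbf E\big[|Ju|^2\,\mathbf 1(|Jh|^2\le q|h|^2)\big]\ge1/2.$$
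On this event, apply the lower bound of Lemma 1 with $q\tau$ in place of $\tau$. ∎

*Proof of Theorem 2.* Expand the squared norm as in (4), with $M-I$ in place of $M$. By Lemma 3 and Cauchy–Schwarz, $|\mathbf E[\Delta_{ij}\Delta'_{ij}]|\le K\beta$. The weights $N^{-2}G\,\mathbf 1(i,j\in\mathcal A)$ are nonnegative and sum to $\|S_{ij}\|_{\rm F}^2$. This proves the first claim, and also shows that $\|S_{ij}\|_{\rm F}\le\|S_{ii}\|_{\rm F}$.

The second claim follows because, by Jensen's inequality and Lemma 3,
$$\mathbf E\|H^{(l)}_{ii}\|_{\rm F}^2\ge\frac1{N^2}\sum_{n,n'}G\,\mathbf 1(i\in\mathcal A)\,\mathbf EM_{ii}\,\mathbf EM'_{ii}\ge\frac{\|S_{ii}\|_{\rm F}^2}K.\tag{14}$$
∎

### 7.3 Proof of Theorem 3

We take $b_0\le1/4$, so that every hidden width is at least four.

#### 7.3.1 Removing the plane of the two activations

Let $l\le k\le L$, and let $h,h'\in\mathbb R^{m_k}$ have state $s$. Choose orthonormal vectors $u,v$ that are orthogonal to both, and define
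$$\Psi_k(s)=\mathbf E\big[(u^\top M_k(h)v)(u^\top M_k(h')v)\big].$$
The law of $W_{k+1}$ is invariant under right multiplication by orthogonal matrices. Hence $\Psi_k$ depends only on $s$.

**Lemma 4.** *Suppose that $|h|^2,|h'|^2\le8\tau$. Let $\mathcal A$ be any set of neurons in layer $k$, and put $Y=2|\mathcal A|/m_k$. Then $|\Psi_k(s)|\le K\beta$, and*
$$\frac4{m_k^2}\sum_{\substack{i,j\in\mathcal A\\ i\ne j}}\mathbf E[M_k(h)_{ij}M_k(h')_{ij}]=Y^2\Psi_k(s)+O(\beta/m_k),\tag{15}$$
$$\frac2{m_k}\sum_{i\in\mathcal A}\mathbf E[M_k(h)_{ii}M_k(h')_{ii}]=Y+O(\beta).\tag{16}$$

*Proof.* The bound on $\Psi_k$ and (16) follow from Lemma 3. For (15), put $\Delta=M_k(h)-I$ and $\Delta'=M_k(h')-I$, and consider the four-linear form
$$\mathcal B(u,v,u',v')=\mathbf E[(u^\top\Delta v)(u'^\top\Delta'v')].$$
It is $O(\beta)$ on unit vectors. Let $P$ be the orthogonal projection onto the span of $h$ and $h'$. For $i\ne j$, put $\epsilon_{ij}=|Pe_i|^2+|Pe_j|^2$. We claim that
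$$\mathcal B(e_i,e_j,e_i,e_j)=\Psi_k(s)+O(\beta\epsilon_{ij}).$$

This is immediate if $\epsilon_{ij}>1/4$. Otherwise, split each of the four arguments by $P$ and $I-P$. The reflection $2P-I$ fixes $h$ and $h'$, so it preserves $\mathcal B$. It changes the sign of every term with exactly one argument in the range of $P$. Those terms therefore vanish. Terms with at least two such arguments are $O(\beta\epsilon_{ij})$.

In the remaining term, the vectors $(I-P)e_i$ and $(I-P)e_j$ have Gram matrix $I+O(\epsilon_{ij})$. Gram–Schmidt moves them by $O(\epsilon_{ij})$ to an orthonormal pair that is orthogonal to $h$ and $h'$. This proves the claim.

Now sum over $i\ne j$ in $\mathcal A$, using $\sum_i|Pe_i|^2\le2$. Replacing $|\mathcal A|(|\mathcal A|-1)$ by $|\mathcal A|^2$ costs a further $O(\beta/m_k)$. ∎

#### 7.3.2 One step of the forward pass

For $s=(t,a,a')$, write $s^+=(\kappa(t),a,a')$. Call a real function $\phi(s)$ *$B$-regular* if it has an extension to complex $|t|\le1$ with two properties:

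- It is twice differentiable in $(\log a,\log a')$.
- The function and these derivatives are continuous, holomorphic in $|t|<1$, and bounded in modulus by $B$.

For $t\in[0,1)$, Cauchy's estimates on the disc of radius $1-t$ show that all derivatives of $\phi$ of order at most two in the coordinates
$$(\log(1-t),\log a,\log a')\in(-\infty,0]\times\mathbb R^2\tag{17}$$
are bounded by $3B$.

We have $\rho(t)=\frac12+\frac1\pi\arcsin t$, $\kappa'=\rho$ and $\kappa(0)=1/\pi$. So $\rho$ and $\kappa$ have nonnegative Taylor coefficients, which in each case sum to one. It follows that $B$-regularity is preserved, **with the same $B$**, by the substitution $s\mapsto s^+$ and by multiplication by $t$ or $\rho(t)$.

**Lemma 5.** *Let $h,h'$ have state $s=(t,a,a')$, with $t\in[-1,1]$. Pass them through one random hidden layer of width $m$. Let $\hat s=(\hat t,\hat a,\hat a')$ be the new state, let $\mathcal A$ be the set of neurons active on both, and put $Y=2|\mathcal A|/m$. For every $B$-regular $\phi$,*
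$$\mathbf E[Y^j\phi(\hat s)]=\rho(t)^j\phi(s^+)+O(B/m)\quad(j=1,2),\qquad\mathbf E\Big[\frac{\hat a\hat a'}{aa'}\phi(\hat s)\Big]=\phi(s^+)+O(B/m).$$
*The constants are absolute. If either new vector is zero, we set $\phi(\hat s)=0$.*

*Proof.* First let $t<1$. For a standard Gaussian vector $g$, put
$$\xi=\sqrt2\,\sigma(\langle g,h\rangle/|h|),\qquad\xi'=\sqrt2\,\sigma(\langle g,h'\rangle/|h'|).$$
Then $\mathbf E\xi^2=1$, $\mathbf E\xi\xi'=\kappa(t)$ and $\mathbf P(\xi\xi'>0)=\rho(t)/2$ (Cho and Saul, 2009).

Let $\delta^2=2(1-\kappa(t))$. Convexity gives $\kappa(t)\le(1+t)/2$, so $\delta^2\ge1-t$. Since $\sigma$ is $1$-Lipschitz, every moment of $(\xi-\xi')/\delta$ is bounded uniformly in $t$. Let $X=(X_1,\dots,X_5)$ be the average over the $m$ neurons of
$$\Big(\xi^2,\ \xi'^2,\ \frac{(\xi-\xi')^2}{\delta^2},\ \frac{\xi^2-\xi'^2}\delta,\ 2\cdot\mathbf 1(\xi\xi'>0)\Big).$$
Its mean is $\bar X=(1,1,1,0,\rho(t))$, and $\mathbf E|X-\bar X|^2\le K/m$. We have $\hat a=aX_1$, $\hat a'=a'X_2$ and $Y=X_5$. Also $2\hat t\sqrt{X_1X_2}=X_1+X_2-\delta^2X_3$ and $X_1-X_2=\delta X_4$. Therefore
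$$\frac{1-\hat t}{1-\kappa(t)}=\frac1{\sqrt{X_1X_2}}\left(X_3-\frac{X_4^2}{(\sqrt{X_1}+\sqrt{X_2})^2}\right).$$

On $\{|X-\bar X|\le1/4\}$, the right side is a smooth function of $X$ that is bounded away from zero. So the increment from $s^+$ to $\hat s$ in the coordinates (17) is a function of $X$ with bounded first and second derivatives, and it vanishes at $\bar X$. Both states lie in the convex domain in (17).

Let $w(X)$ be $X_5$, $X_5^2$ or $X_1X_2$. Taylor's theorem gives a deterministic vector $z$, with $|z|\le KB$, such that
$$w(X)\phi(\hat s)=w(\bar X)\phi(s^+)+\langle z,X-\bar X\rangle+O(B|X-\bar X|^2).$$
This also holds when $|X-\bar X|>1/4$, because every term is then $O(B|X-\bar X|^2)$. Taking expectations proves the lemma for $t<1$.

If $t=1$, then $\hat t=1$ whenever it is defined. The same argument applies without $X_3$, $X_4$ and the first coordinate in (17). ∎

#### 7.3.3 The recursion over later layers

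Fix a smooth function $\eta:(0,\infty)\to[0,1]$ that equals one on $(0,1]$ and zero on $[2,\infty)$. Put
$$\Phi_L(s)=T(s)\,\eta\Big(\frac a{8\tau}\Big)\eta\Big(\frac{a'}{8\tau}\Big),\qquad U_L=0.$$
For $l<k\le L$, define
$$\Phi_{k-1}(s)=\frac{2\rho(t)}{m_k}+\rho(t)^2\Phi_k(s^+),\qquad U_{k-1}(s)=\frac{2\rho(t)}{m_k}+\rho(t)^2U_k(s^+).\tag{18}$$

**Lemma 6.** *For $l\le k\le L$, the function $U_k$ is $2b_0$-regular and $\Phi_k$ is $K\beta$-regular.*

*Proof.* By the closure properties above, it suffices to show that $\Phi_L$ is $K/C$-regular. Under MSE loss this is clear, since $T=1/C$.

Under CE loss, regard $\Lambda_a(z)=\Lambda(\sqrt a\,z)$ as a matrix-valued function in $L^2$ of the standard Gaussian measure on $\mathbb R^C$, with the Frobenius inner product. Let $\Pi_j$ be the projection onto the $j$-th Hermite space. Mehler's formula gives
$$T(t,a,a')=\sum_{j\ge0}t^j\langle\Pi_j\Lambda_a,\Pi_j\Lambda_{a'}\rangle.$$
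By Cauchy–Schwarz, it is enough to bound $\Lambda_a$ and its derivatives in $\log a$ by $K/\sqrt C$ in $L^2$, for $a\le16\tau$.

Write $p_c=\zeta_c/(CZ)$ with $\zeta_c=e^{\sqrt az_c-a/2}$. Derivatives in $\log a$ of any fixed order of $\zeta_c$ and $Z$ have bounded moments. So do those of $1/Z$, because $\mathbf EZ^{-r}\le K$. Hence $p_c$ and its derivatives are $O(1/C)$ in $L^4$.

The diagonal entries of $\Lambda_a$ and its derivatives are therefore $O(1/C)$ in $L^2$, and the other entries are $O(1/C^2)$. Summing their squares gives $O(1/C)$. ∎

**Proposition 1.** *If $b_0$ is a sufficiently small absolute constant, then*
$$|\Psi_l(s)-\Phi_l(s)|\le K\beta\,U_l(s)\qquad\text{for }t\in[0,1]\text{ and }a,a'\le2\tau.$$

*Proof.* Let $l<k\le L$. Take $h,h'\in\mathbb R^{m_{k-1}}$ with state $s$, and take $u,v$ as in the definition of $\Psi_{k-1}$. Write $\hat h=\sigma(W_kh)$ and $\hat h'=\sigma(W_kh')$, and use the notation of Lemma 5.

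The vectors $W_ku$ and $W_kv$ are independent $\mathcal N(0,2I/m_k)$ vectors. They are independent of $W_kh$, $W_kh'$ and the later layers. Since $M_{k-1}(h)=W_k^\top D_kM_k(\hat h)D_kW_k$, integrating them out gives the exact identity
$$\Psi_{k-1}(s)=\frac4{m_k^2}\,\mathbf E\sum_{i,j\in\mathcal A}M_k(\hat h)_{ij}M_k(\hat h')_{ij}.\tag{19}$$
The same computation with $V$ gives $\Psi_L=T$.

Now suppose that $t\in[0,1]$ and $a,a'\le4\tau$. Let $\mathcal E=\{\hat a\le2a,\ \hat a'\le2a'\}$, and define the positive operator
$$\mathcal T_k\phi(s)=\mathbf E[\mathbf 1_{\mathcal E}Y^2\phi(\hat s)].$$
By Lemma 2, $\mathbf P(\mathcal E^c)\le Km_k^{-4}$. By Lemma 3, the conditional expectation given $W_k$ of the normalized sum in (19) is $O((1+\hat a)(1+\hat a'))$. Thus $\mathcal E^c$ contributes $O(m_k^{-2})$, which is $O(\beta/m_k)$. On $\mathcal E$, apply Lemma 4 and use $\mathbf EY=\rho(t)$. This gives
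$$\Psi_{k-1}=\frac{2\rho(t)}{m_k}+\mathcal T_k\Psi_k+O(\beta/m_k).$$
By (18) and Lemmas 5 and 6, the functions $\Phi_k$ satisfy the same relation. Hence $E_k=|\Psi_k-\Phi_k|$ satisfies
$$E_{k-1}\le\mathcal T_kE_k+K_1\beta/m_k.\tag{20}$$
By Lemmas 4 and 6, we may choose $K_1$ so that also $E_k\le K_1\beta$ on $\mathcal D=[0,1]\times(0,8\tau]^2$, for all $l\le k\le L$.

Put $\chi(s)=1-\eta(\frac a{2\tau})\eta(\frac{a'}{2\tau})$. This function is $K$-regular. It vanishes when $a,a'\le2\tau$, and it equals one when $\max(a,a')\ge4\tau$. Since $U_k$ and $\chi$ are nonnegative, Lemma 5 gives
$$\mathcal T_kU_k\le U_{k-1}-\frac{2\rho(t)}{m_k}+\frac{K_0b_0}{m_k}\le U_{k-1}-\frac1{2m_k},\qquad\mathcal T_k\chi\le\chi+\frac{K_2}{m_k}.\tag{21}$$
Here $K_0$ and $K_2$ are absolute. We have used $\rho(t)\ge1/2$ and chosen $b_0\le1/(2K_0)$.

We prove by backward induction that
$$E_k\le K_1\beta\big(\chi+2(K_2+1)U_k\big)\quad\text{on }\mathcal D.$$
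For $k=L$ the left side is zero. Assume the bound for $k$. If $\max(a,a')>4\tau$, the bound for $k-1$ holds because $\chi=1$. Otherwise $\hat s\in\mathcal D$ on $\mathcal E\cap\{Y>0\}$, and (20) and (21) give
$$E_{k-1}\le K_1\beta\Big(\chi+\frac{K_2}{m_k}+2(K_2+1)U_{k-1}-\frac{K_2+1}{m_k}+\frac1{m_k}\Big).$$
The terms in $1/m_k$ cancel, which completes the induction. Finally, take $k=l$ and $a,a'\le2\tau$, where $\chi=0$. ∎

#### 7.3.4 Averaging over earlier layers

Fix a pair of inputs with state $(t_0,a,a')$. Let $\hat s_k$ be its random state in layer $k$, and let $s_k=(t_k,a,a')$. Put $Y=2|\mathcal A|/m_l$. We have $G=\hat a_{l-1}\hat a'_{l-1}\hat t_{l-1}^2$. Also $\|G\|_4\le K\bar\omega$, trivially for $l=1$ and by Lemma 2 for $l\ge2$.

For every $B$-regular $\phi$ and $j\in\{1,2\}$, we claim that
$$\mathbf E[GY^j\phi(\hat s_l)]=\omega\rho_l^j\,\phi(s_l)+O(B\alpha\bar\omega),\tag{22}$$
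with an absolute constant. Apply Lemma 5 to layer $l$. Up to $O(B\bar\omega/m_l)$, the left side becomes
$$\mathbf E[\hat a_{l-1}\hat a'_{l-1}\psi(\hat s_{l-1})],\qquad\psi(s)=t^2\rho(t)^j\phi(s^+).$$
This proves (22) for $l=1$. For $l\ge2$, apply the last formula of Lemma 5 to layers $l-1,\dots,1$ in turn. The test function stays $B$-regular, and layer $k$ adds an error $O(Baa'/m_k)$ by Lemma 2. Summing these errors proves (22).

We also need to compare the weights:
$$\frac1{4\pi^2}\sum_{n,n'}\bar\omega\le\sum_{n,n'}\omega\rho_l^2\le\sum_{n,n'}\omega\rho_l\le\sum_{n,n'}\bar\omega.\tag{23}$$
Only the first inequality needs proof. We can write $\omega\rho_l^2=\bar\omega\,\psi(t_0)$, where $\psi$ is a power series with nonnegative coefficients. Its constant term is $1/4$ for $l=1$, and is at least $1/(4\pi^2)$ for $l\ge2$. By the Schur product theorem, each matrix $(\bar\omega t_0^j)_{n,n'}$ is positive semidefinite, so its entries have a nonnegative sum. Keeping only the constant term gives (23).

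Put $\Omega=N^{-2}\sum_{n,n'}\omega\rho_l$. For each pair, let $\mathcal G=\{\hat a_l\le2a,\ \hat a_l'\le2a'\}$. By Lemma 2, $\mathbf P(\mathcal G^c)\le K_r\alpha^{2r}$. Write $\mathbf E_l$ for expectation given $W_1,\dots,W_l$.

**Off-diagonal blocks.** On $\mathcal G$, equation (15) and Proposition 1 give
$$\frac4{m_l^2}\sum_{\substack{i,j\in\mathcal A\\ i\ne j}}\mathbf E_l[M_{ij}M'_{ij}]=Y^2\Phi_l(\hat s_l)+O\big(\beta Y^2U_l(\hat s_l)+\beta/m_l\big).\tag{24}$$
On $\mathcal G^c$, both sides are $O((1+\hat a_l)(1+\hat a_l'))$ by Lemmas 3 and 6. After multiplication by $G$, this event contributes $O(\bar\omega\alpha^r)$, by Hölder's inequality. Under MSE loss, $M_l(h)$ depends only on the direction of $h$. We can then drop the cutoff from $\Phi_L$, and (24) holds everywhere, so the term $\alpha^r$ does not arise.

By (22), the expectation of $G$ times the left side of (24) equals
$$\omega\rho_l^2\big[\Phi_l(s_l)+O(\beta U_l(s_l))\big]+O\big(\bar\omega(\alpha\beta+\alpha^r)\big).$$
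Unrolling (18) gives
$$\Phi_l(s_l)=\sum_{k=l+1}^{L+1}\frac{2\rho_k}{m_k}\prod_{j=l+1}^{k-1}\rho_j^2,$$
and $U_l(s_l)$ is the same sum without its last term. Sum over the pairs of samples, and use (4), (6), (23) and the exchangeability of the neurons. We obtain
$$\mathbf E\|H^{(l)}_{12}\|_{\rm F}^2=\frac{m_l}{m_l-1}\cdot\frac\Omega2\left[(1+O(\beta))\sum_{k=l+1}^L\frac{A_k}{m_k}+\frac{A_{L+1}}C+O(\alpha\beta+\alpha^r)\right].\tag{25}$$

**Diagonal blocks.** The same argument, using (16) and (22) with $\phi=1$ and $j=1$, gives
$$\mathbf E\|H^{(l)}_{11}\|_{\rm F}^2=\frac\Omega2\big(1+O(\alpha+\beta)\big).\tag{26}$$
When $C$ is small, we need a separate lower bound. Apply the first inequality in (14) conditionally on $W_1,\dots,W_l$, and average over $i$. All its terms are nonnegative. On $\mathcal G$, Lemma 3 gives $\mathbf E_lM_{ii}\,\mathbf E_lM'_{ii}\ge1/K$ for $i\in\mathcal A$. Hence
$$\mathbf E\|H^{(l)}_{11}\|_{\rm F}^2\ge\frac1{KN^2}\sum_{n,n'}\mathbf E[GY\mathbf 1_{\mathcal G}]\ge\frac1{KN^2}\sum_{n,n'}(\omega\rho_l-K_3\alpha\bar\omega).$$
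The constant $K_3$ comes from (22) and Lemma 2, so it is absolute. By (23), a sufficiently small absolute $b_0$ makes the right side at least $\Omega/(2K)$.

Together with (26), this shows that
$$\lambda_l:=\frac{m_l}{m_l-1}\cdot\frac{\Omega}{2\,\mathbf E\|H^{(l)}_{11}\|_{\rm F}^2}$$
satisfies $\lambda_l\asymp1$ and $\lambda_l=1+O(\alpha+\beta)$. Dividing (25) by $\mathbf E\|H^{(l)}_{11}\|_{\rm F}^2$ proves (7).

#### 7.3.5 The sixth power

Let $\varphi(\theta)=\arccos\kappa(\cos\theta)$. Since $\kappa'=\rho$ and $\kappa(1)=1$,
$$1-\cos\varphi(\theta)=\int_0^\theta\Big(1-\frac z\pi\Big)\sin z\,dz.$$
It follows that $0<\varphi(\theta)<\theta$ and $\varphi(\theta)\le\pi/2$ on $(0,\pi]$, and that
$$\varphi(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3).$$
Thus $1/\varphi(\theta)-1/\theta$ extends to a continuous, strictly positive function on $[0,\pi]$. For inputs at angle $\theta>0$, the angles $\theta_j=\arccos t_j$ therefore satisfy
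$$\theta_j\asymp\frac\theta{1+j\theta},\qquad\sum_j\theta_j^2\le K.$$
For $2\le j\le L$, the expansion of $\varphi$ gives
$$\log\rho_j=\log\Big(1-\frac{\theta_{j-1}}\pi\Big)=3\log\frac{\theta_j}{\theta_{j-1}}+O(\theta_{j-1}^2).$$
Summing over $j$, we find
$$\prod_{j=l+1}^{k-1}\rho_j^2\asymp\Big(\frac{\theta_{k-1}}{\theta_l}\Big)^6\asymp\Big(\frac{1+l\theta}{1+k\theta}\Big)^6.$$
If $\theta=0$, the first and last expressions both equal one. Since $\rho_k\asymp1$ for $2\le k\le L+1$, formulas (6) and (23) give (8). This completes the proof of Theorem 3. ∎

### 7.4 Proofs of the corollaries

*Proof of Corollary 1.* We have $l/k\le(1+l\theta)/(1+k\theta)\le1$. By (8), the sum $\sum_{k>l}A_k/m_k$ lies between constant multiples of $\beta/L^6$ and $\beta$. Under the hypotheses, every error inside the bracket in (7) is $O(\beta\sum_{k\le L}1/m_k)$. Their total is at most half of the main term if $K$ is large enough. ∎

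*Proof of Corollary 2.* A pair with $n=n'$ has $\theta=0$ and $\omega\rho_l^2=|x_n|^4$. By (23), these pairs have total $\pi$-mass comparable to $\varepsilon_l$. For every other pair, $(1+l\theta)/(1+k\theta)\asymp l/k$. Hence
$$A_k\asymp\varepsilon_l+(l/k)^6.$$
Since $l\le L/2$, we have $\sum_{k=l+1}^L(l/k)^6\asymp l$. So $\sum_{k>l}A_k/m_k$ is comparable to the right side of (9), which is at least $l/m=\alpha$.

Take $r=2$ in (7). The errors in the bracket are then $O(\alpha+\beta)$ times the main term. This gives the upper bound for all $C\ge2$. It gives the lower bound when $\alpha+\beta=L/m+1/C$ is small enough. ∎

## 8 Conclusions

At initialization, each later layer contributes to the off-diagonal Hessian blocks in proportion to its reciprocal width. The number of classes is the last of these widths. For well-separated pairs of samples, the contribution of layer $k$ to layer $l$ is discounted by a factor of order $(l/k)^6$. Fan-out, bottlenecks, class count and depth thus act through the single formula (7).

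Our results concern expected norms of blocks within one layer, for fully connected ReLU networks with Gaussian weights and no biases. They do not cover training, blocks between different layers, or the regime where the sum of the reciprocal hidden widths is large.
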